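\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\CLS}{C_{\mathrm{LS}}}
\newcommand{\CPI}{C_{\mathrm{PI}}}
\newcommand{\PW}{P_{\mathrm{W}}}
\newcommand{\EW}{\mathcal{E}^{\mathrm{W}}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\KK}{\mathbb{K}}

\title{\bf Sharp Log-Sobolev and Poincar\'e Bounds for Wolff Dynamics,
with an Application to Eigen Microstates of the Ising Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

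\begin{document}
\maketitle

\begin{abstract}
The Wolff dynamics samples the Ising model by flipping one cluster at a time.
For the one-dimensional (1D) model with $N$ spins and coupling $J$, Cui and Gong
proved a log-Sobolev inequality whose constant is linear in $N$ and doubly
exponential in $J$. We first show that the optimal constant lies between
$(N-1)\log(1+e^{2J})$ and $(N-1)\frac{2J}{1-e^{-2J}}+1+4J$. The two coefficients
of $N-1$ differ by less than $0.31$, and by an exponentially small amount at low
temperature. Second, we prove that the Poincar\'e constant equals $N/\chi$ up to
universal factors, where $\chi$ is the susceptibility. Third, we prove that the
log-Sobolev constant still has order $(1+J)N$ on the two-dimensional torus away
from the critical point. In higher dimensions we obtain the same order in the
whole disordered phase and below an explicit temperature. Finally, we find the
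exact condition on the number of Wolff samples under which the spectrum of the
1D sample covariance matrix vanishes, and we compute the limit of its largest
eigenvalue in the critical window.
\end{abstract}

\section{Introduction}\label{sec:intro}
Single-site Markov chains for the Ising model become slow when the correlation
length is large. The cluster algorithms of Swendsen and Wang \cite{SW} and of
Wolff \cite{Wolff} were designed to avoid this, and functional inequalities
measure how well they succeed. For the Glauber dynamics, Bauerschmidt and
Dagallier \cite{BD} bounded the log-Sobolev constant in terms of the
susceptibility. For the Swendsen--Wang and random-cluster dynamics there are
comparison theorems \cite{Ullrich}, optimal bounds on lattices and trees
\cite{BCPSV,BCSV}, and polynomial bounds on all graphs \cite{GJ,FGZ}. Much less
is known about the Wolff dynamics. Krapivsky \cite{Krapivsky} studied its
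coarsening on the line at zero temperature. Recently, Cui and Gong \cite{CG}
proved that on the cycle with $N$ spins and coupling $J$ its log-Sobolev
constant satisfies
\begin{equation}\label{eq:CG}
\CLS\le e^{2J}(e^{4J}+1)\Big(\frac12+Je^{(e^{2J}-1)/2}\Big)N,
\end{equation}
and deduced that the Poincar\'e constant $\CPI$ is at most half of this bound.
We know of no better bound in the literature. Their proof compares the Wolff
dynamics with the Glauber dynamics, so it uses only clusters of size one.

In this paper we use clusters of all sizes and obtain matching upper and lower
bounds. First, for every $N\ge3$ and $J\ge0$, Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:intro}
(N-1)\log(1+e^{2J})\le\CLS\le(N-1)\frac{2J}{1-e^{-2J}}+1+4J.
\end{equation}
The upper bound is attained at $J=0$ and is smaller than \eqref{eq:CG} for every
$J>0$. In the thermodynamic limit, \eqref{eq:intro} determines the constant per
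spin to be $2J+O(Je^{-2J})$ as $J\to\infty$. Second,
Theorem~\ref{thm:poincare} shows that $\CPI$ has order $N/\chi$, or equivalently
$\max\{1,Ne^{-2J}\}$, uniformly in $N$ and $J$. Since one step flips $\chi$
spins on average, the relaxation time always corresponds to a bounded number of
flips per site. In this sense the 1D Wolff dynamics has no critical slowing
down. Third, Theorem~\ref{thm:torus} shows that $\CLS$ has order $(1+J)N$ on the
$d$-dimensional torus. It covers all non-critical $J$ when $d=2$. When $d\ge3$
it covers the disordered phase and the region $\cosh2J>4d-6$. We do not treat
the critical point for $d\ge2$, or the rest of the ordered phase for $d\ge3$.

The proofs take place in the Edwards--Sokal coupling \cite{ES}. Splitting the
entropy into a spin part and a bond part in this coupling is an idea of Blanca,
Caputo, Parisi, Sinclair and Vigoda \cite{BCPSV}, and comparing a cluster
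dynamics with single-bond updates is an idea of Ullrich \cite{Ullrich}. Both
works concern the Swendsen--Wang dynamics. We also use the martingale method for
log-Sobolev inequalities (see \cite{LY}, and \cite{MSW} for trees). The sharp
constant comes from the observation that, on a tree, each martingale increment
is controlled by a single cluster flip and each cluster is used exactly once.

As an application, we return to the condensation of eigen microstate observed by
Hu et al.\ \cite{Hu}. For fixed $J$, Cui and Gong showed that the largest
eigenvalue of the covariance matrix of $M$ Wolff samples tends to zero if
$N\to\infty$ and $N=o(\sqrt M)$. We show that the correct condition is $N=o(M)$.
We also allow $J$ to depend on $N$. If $N,M\to\infty$ and $Ne^{-2J}\to t$, the
largest eigenvalue tends to $\tanh(t)/t$.

Section~\ref{sec:prelim} fixes notation and collects the entropy inequalities we
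need. Section~\ref{sec:wolff} contains the three main theorems and their proofs.
Section~\ref{sec:app} is devoted to the sample covariance matrix.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
Let $G=(V,E)$ be a finite graph with $N$ vertices. For $J\in[0,\infty)$, which
is denoted by $\hat J$ in \cite{CG}, the Ising measure on $\{-1,+1\}^V$ is
\[
\mu(\sigma)=\frac1Z\exp\Big(J\sum_{xy\in E}\sigma_x\sigma_y\Big).
\]
We write $\rho[f]$ for the mean of $f$ under a measure $\rho$, and $\rho[f;A]$
for $\rho[f\mathbb I_A]$. The configuration $\sigma^A$ is $\sigma$ with the
spins in $A$ reversed, and $\nabla_Af=f(\sigma^A)-f(\sigma)$. Throughout,
\[
r=e^{-2J},\qquad\theta=\tanh J=\frac{1-r}{1+r},\qquad
c(J)=\frac{2J}{1-e^{-2J}},\qquad c(0)=1.
\]
Note that $c(J)=2J+2J/(e^{2J}-1)\le1+2J$. The susceptibility is
$\chi=\max_x\sum_y\mu[\sigma_x\sigma_y]$.

The \emph{1D Ising model} is the case where $G$ is the cycle of length $N\ge3$.
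There $\mu[\sigma_i\sigma_{i+j}]=(\theta^j+\theta^{N-j})/(1+\theta^N)$ for
$0\le j<N$, and therefore
\begin{equation}\label{eq:chi}
\chi=e^{2J}\,\frac{1-\theta^N}{1+\theta^N}
=\frac{\tanh(N\operatorname{artanh}r)}{r}\le\min\{N,1/r\}.
\end{equation}

\subsection{The sample covariance matrix}
Let $Y_1,Y_2,\dots$ be the Wolff dynamics started from $Y_1\sim\mu$. The
microstates are the unit vectors $X_k=Y_k/\sqrt N$, and the sample covariance
matrix is
\[
\KK=\frac1M\sum_{k=1}^MX_kX_k^T.
\]
It is positive semidefinite and has trace one. Its largest eigenvalue is denoted
by $\lambda_1(\KK)$.

\subsection{Log-Sobolev and Poincar\'e inequalities}
For $g\ge0$, let $\Ent_\rho(g)=\rho[g\log g]-\rho[g]\log\rho[g]$.

\begin{definition}
Let $P$ be irreducible and reversible with respect to $\mu$, with Dirichlet form
$\mathcal E(f)=\frac12\sum_{\sigma,\tau}\mu(\sigma)P(\sigma,\tau)
(f(\sigma)-f(\tau))^2$. We denote by $\CLS$ and $\CPI$ the smallest constants
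such that, for all real $f$,
\[
\Ent_\mu(f^2)\le\CLS\,\mathcal E(f),\qquad\Var_\mu(f)\le\CPI\,\mathcal E(f).
\]
\end{definition}

One always has $1\le2\CPI\le\CLS$; see \cite{DS}. We shall use the convexity of
$g\mapsto\Ent_\rho(g)$, the tensorization of entropy over product measures, and
the chain rule
\[
\Ent_\rho(g)=\rho\big[\Ent_\rho(g\mid X)\big]+\Ent_\rho\big(\rho[g\mid X]\big).
\]
We also use the Holley--Stroock principle \cite{HS}: if $\rho\le K\rho'$, then
$\Ent_\rho(g)\le K\,\Ent_{\rho'}(g)$.

For $y>0$ and $a,b\ge0$, put
\[
\Psi_y(a,b)=ya\log a+b\log b-(ya+b)\log\frac{ya+b}{y+1}.
\]
Thus $\Psi_y(a,b)/(y+1)$ is the entropy of a variable that equals $b$ with
probability $1/(y+1)$ and equals $a$ otherwise.

\begin{lemma}
For all $a,b\ge0$,
\begin{align}
\Psi_y(a,b)&\le\frac{y\log y}{y-1}\,(\sqrt a-\sqrt b)^2,&&y>0,\label{eq:two1}\\
\Psi_y(a,b)-\Psi_1(a,b)&\le(\log y)\,(\sqrt a-\sqrt b)^2,&&y\ge1.\label{eq:two2}
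\end{align}
The coefficient in \eqref{eq:two1} is increasing in $y$. It equals $1$ at $y=1$
and $c(J)$ at $y=e^{2J}$.
\end{lemma}

\begin{proof}
Inequality \eqref{eq:two1} is the sharp two-point log-Sobolev inequality
\cite[Theorem A.2]{DS}, due to Gross \cite{Gross} for $y=1$. For
\eqref{eq:two2} we may assume $a,b>0$. With $m=(ya+b)/(y+1)$,
\[
\partial_y\Psi_y(a,b)=a\log\frac am-a+m\le\frac{(a-m)^2}{m}
=\frac{(a-b)^2}{(y+1)(ya+b)}\le\frac{(\sqrt a-\sqrt b)^2}{y}.
\]
The last step uses $(\sqrt a+\sqrt b)^2\le(1+1/y)(ya+b)$. Now integrate from $1$
to $y$.
\end{proof}

\section{The Wolff dynamics and sharp functional inequalities}\label{sec:wolff}
\subsection{The Wolff dynamics}
Given $\sigma$, open each edge whose endpoints agree with probability $1-r$,
independently, and close all other edges. Let $\omega$ be the set of open edges.
The \emph{clusters} are the vertex sets of the components of $(V,\omega)$, and
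$C_x$ is the cluster of $x$. One step of the Wolff dynamics $\PW$ picks a
uniform vertex $x$ and moves to $\sigma^{C_x}$. On the cycle this is the kernel
computed in \cite{CG}. From now on, $\CLS$ and $\CPI$ refer to $\PW$.

When $\sigma\sim\mu$, the pair $(\sigma,\omega)$ has the Edwards--Sokal law
\cite{ES}
\[
\bP(\sigma,\omega)\propto(1-r)^{|\omega|}r^{|E\setminus\omega|}\,
\mathbb I\{\sigma\text{ is constant on each cluster of }\omega\}.
\]
Given $\omega$, the clusters carry independent uniform signs. The law of
$\omega$ is the random-cluster measure
$\phi(\omega)\propto(1-r)^{|\omega|}r^{|E\setminus\omega|}2^{k(\omega)}$, where
$k(\omega)$ is the number of clusters. In particular,
$\bE|C_x|=\sum_y\mu[\sigma_x\sigma_y]$. With
$\cD_x(f)=\frac12\bE[(\nabla_{C_x}f)^2]$, the Dirichlet form of $\PW$ is
\begin{equation}\label{eq:form}
\EW(f)=\frac1N\sum_x\cD_x(f)=\frac1{2N}\,\bE\sum_C|C|\,(\nabla_Cf)^2,
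\end{equation}
where the last sum runs over the clusters.

The involution $(\sigma,\omega)\mapsto(\sigma^{C_x},\omega)$ preserves both
$\bP$ and $(\nabla_{C_x}f)^2$. If it exchanges two disjoint events $A$ and $B$
of positive probability, the triangle inequality in $L^2(\bP(\cdot\mid A))$
gives
\begin{equation}\label{eq:flip}
\Big(\sqrt{\bE[f^2\mid A]}-\sqrt{\bE[f^2\mid B]}\Big)^2
\le\bE\big[(\nabla_{C_x}f)^2\mid A\cup B\big].
\end{equation}
We first use this to bound the effect of opening one edge. Let $H(a,b)$ denote
the entropy of a variable that equals $a$ with probability $\theta$ and $b$
otherwise.

\begin{lemma}\label{lem:edge}
Let $J>0$, $g(\omega)=\bE[f^2\mid\omega]$ and
$q_x(\omega)=\bE[(\nabla_{C_x}f)^2\mid\omega]$. For every $\omega$ and every
edge $e=xy$,
\begin{align}
\big(\sqrt{g(\omega\cup e)}-\sqrt{g(\omega)}\big)^2&\le q_x(\omega),
\label{eq:edge1}\\
H\big(g(\omega\cup e),g(\omega)\big)&\le J(1-\theta)\,q_x(\omega).
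\label{eq:edge2}
\end{align}
\end{lemma}

\begin{proof}
If $y\in C_x$, both left-hand sides vanish. Otherwise, set
\[
a=\bE[f^2\mid\omega,\ \sigma_x=\sigma_y],\qquad
b=\bE[f^2\mid\omega,\ \sigma_x\ne\sigma_y].
\]
Then $g(\omega\cup e)=a$ and $g(\omega)=(a+b)/2$, while
$(\sqrt a-\sqrt b)^2\le q_x(\omega)$ by \eqref{eq:flip}. This proves
\eqref{eq:edge1}. Since $e^{2J}=(1+\theta)/(1-\theta)$, expanding the
definitions gives
\[
H\Big(a,\frac{a+b}2\Big)=\frac{1-\theta}2\big(\Psi_{e^{2J}}(a,b)-\Psi_1(a,b)\big).
\]
Hence \eqref{eq:edge2} follows from \eqref{eq:two2}.
\end{proof}

All our lower bounds come from two test functions.

\begin{lemma}\label{lem:lower}
On every graph,
\[
\CLS\ge\log\frac1{\min_\sigma\mu(\sigma)}\ge\max\{N\log2,\ J|E|\},\qquad
\CPI\ge\frac N{2\chi}.
\]
\end{lemma}

\begin{proof}
The indicator $f$ of a configuration $\sigma$ has $\EW(f)=\mu(\sigma)$ and
$\Ent_\mu(f^2)=-\mu(\sigma)\log\mu(\sigma)$. Clearly $\min\mu\le2^{-N}$. Some
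$\sigma$ has $\sum_{xy\in E}\sigma_x\sigma_y\le0$, so also
$\min\mu\le1/Z\le e^{-J|E|}$. Finally, $f=\sigma_x$ has variance one, and
$\EW(f)=2\bE|C_x|/N\le2\chi/N$ by \eqref{eq:form}.
\end{proof}

\subsection{The log-Sobolev inequality in one dimension}
We begin with trees, because the cycle becomes a tree once a closed edge has
been found.

\begin{proposition}\label{prop:tree}
If $G$ is a tree and $o\in V$, then for every $f$,
\begin{equation}\label{eq:tree}
\Ent_\mu(f^2)\le\cD_o(f)+\frac{c(J)}2\,\bE\sum_{C\not\ni o}(\nabla_Cf)^2.
\end{equation}
\end{proposition}

\begin{proof}
Root the tree at $o$ and reveal the spins one at a time, each after its parent.
The chain rule writes $\Ent_\mu(f^2)$ as a sum of $N$ terms. The term of the
root is $\frac12\Psi_1(a,b)$, where $a$ and $b$ are the means of $f^2$ given
$\sigma_o=\pm1$. By \eqref{eq:two1} and \eqref{eq:flip}, it is at most
$\cD_o(f)$.

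Let $v\ne o$ have parent $u$, and let $R$ be an event fixing the spins revealed
before $v$. On a tree, the root spin and the products of spins along the edges
are independent. Hence
$\bP(\sigma_v\ne\sigma_u\mid R)=r/(1+r)=(1-\theta)/2$. Given $R$, the term of
$v$ is therefore $\frac{1-\theta}2\Psi_{e^{2J}}(a,b)$, where
\[
a=\bE[f^2\mid R,\ \sigma_v=\sigma_u],\qquad
b=\bE[f^2\mid R,\ \sigma_v\ne\sigma_u].
\]
Consider the events
\[
A=R\cap\{\sigma_v=\sigma_u,\ uv\notin\omega\},\qquad
B=R\cap\{\sigma_v\ne\sigma_u\}.
\]
Their union is $R\cap\{uv\notin\omega\}$, which has probability $1-\theta$ given
$R$. For every $\sigma$ with $\sigma_v=\sigma_u$, the edge $uv$ is closed with
the same probability $r$. Thus $a=\bE[f^2\mid A]$.

When $uv$ is closed, $C_v$ lies in the subtree rooted at $v$, so it contains no
vertex revealed earlier. Flipping $C_v$ therefore exchanges $A$ and $B$. By
\eqref{eq:two1} and \eqref{eq:flip},
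\[
\frac{1-\theta}2\Psi_{e^{2J}}(a,b)
\le\frac{c(J)}2\,\bE\big[(\nabla_{C_v}f)^2\,\mathbb I\{uv\notin\omega\}\mid R\big].
\]
Average over $R$ and sum over $v$. Each cluster avoiding $o$ has exactly one
vertex whose parent edge is closed, and $C_o$ has none. This gives
\eqref{eq:tree}.
\end{proof}

\begin{theorem}\label{thm:main}
For the 1D Ising model with $N\ge3$ and $J\in[0,\infty)$,
\[
(N-1)\log(1+e^{2J})\le\CLS\le(N-1)\,\frac{2J}{1-e^{-2J}}+1+4J.
\]
The same bounds hold on every tree with $N$ vertices, and there the term $4J$
can be omitted.
\end{theorem}

\begin{proof}
\textbf{Step 1: The lower bound.}
On the cycle, a configuration with $j$ disagreeing edges has probability
$r^j/((1+r)^N+(1-r)^N)$, and some configuration has $j\ge N-1$. Hence
$\min\mu\le(r/(1+r))^{N-1}$. On a tree, $\min\mu$ is half of this number. In
both cases Lemma~\ref{lem:lower} gives the lower bound.

For $J=0$, the upper bound is the hypercube inequality obtained by tensorizing
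\eqref{eq:two1}. We assume $J>0$ from now on.

\textbf{Step 2: Cutting the cycle.}
Write $e_i=\{i,i+1\}$, with indices modulo $N$. Let $T$ be the smallest
$i\in\{1,\dots,N-1\}$ such that $e_i$ is closed, and let $T=N$ if there is none.
Given $T=k<N$, the measure $\bP$ is the Edwards--Sokal measure of the path
obtained by contracting $e_1,\dots,e_{k-1}$ and deleting $e_k$. The clusters of
this path correspond to those of the cycle. Given $T=N$, there is a single
cluster with a uniform sign, as on a tree with one vertex. We apply
Proposition~\ref{prop:tree} in each case, taking the vertex that contains $1$ as
the root, and average over $T$:
\begin{equation}\label{eq:step2}
\bE\big[\Ent_{\bP}(f^2\mid T)\big]
\le\cD_1(f)+\frac{c(J)}2\,\bE\sum_{C\not\ni1}(\nabla_Cf)^2.
\end{equation}

\textbf{Step 3: The entropy of the position of the cut.}
Let $g$ and $q_x$ be as in Lemma~\ref{lem:edge}, and let
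$h(k)=\bE[f^2\mid T=k]$. Let $\nu$ be the product measure under which each edge
is open with probability $\theta$. On the cycle, $k(\omega)=|E\setminus\omega|$
unless $\omega=E$. Consequently,
\begin{equation}\label{eq:phinu}
\phi(\omega)=\frac{1+\mathbb I\{\omega=E\}}{1+\theta^N}\,\nu(\omega).
\end{equation}
Since $g$ is constant on $\{T=N\}$, it follows that $h(k)=\nu[g\mid T=k]$ for
every $k$. For $k<N$ we also have
$\nu[g\mid T>k]=\nu[g(\omega\cup e_k)\mid T=k]$. The chain rule and the
convexity of $H$ now give
\begin{align*}
\Ent_\nu(h(T))
&=\sum_{k<N}\nu(T\ge k)\,H\big(\nu[g\mid T>k],\,\nu[g\mid T=k]\big)\\
&\le\sum_{k<N}\nu(T\ge k)\,
\nu\big[H(g(\omega\cup e_k),g(\omega))\mid T=k\big].
\end{align*}
On $\{T=k\}$ we have $C_k=C_1$, and $(1-\theta)\nu(T\ge k)=\nu(T=k)$. By
\eqref{eq:edge2}, the last sum is at most $J\nu[q_1]$. The Holley--Stroock
principle and \eqref{eq:phinu} then yield
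\begin{equation}\label{eq:step3}
\Ent_\phi(h(T))\le\frac{2J}{1+\theta^N}\,\nu[q_1]\le2J\phi[q_1]=4J\,\cD_1(f).
\end{equation}

\textbf{Step 4: Averaging over the root.}
The left-hand sides of \eqref{eq:step2} and \eqref{eq:step3} add up to
$\Ent_\mu(f^2)$. Any vertex can play the role of $1$. Averaging over the $N$
choices, we obtain
\[
\Ent_\mu(f^2)\le(1+4J)\,\EW(f)
+\frac{c(J)}{2N}\,\bE\sum_C(N-|C|)(\nabla_Cf)^2.
\]
Since $N-|C|\le(N-1)|C|$, the upper bound follows from \eqref{eq:form}. On a
tree we average \eqref{eq:tree} directly, and the term $4J$ does not appear.
\end{proof}

\begin{corollary}\label{cor:main}
For the 1D Ising model, $|\CLS-2JN|\le N+2J$. For fixed $J$, all limit points of
$\CLS/N$ as $N\to\infty$ lie in $[\log(1+e^{2J}),\,c(J)]$. This interval has
length at most $1-\log2$, and both of its endpoints are $2J+O(Je^{-2J})$ as
$J\to\infty$.
\end{corollary}

\begin{proof}
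We have $\log(1+e^{2J})=2J+\log(1+r)$ and $c(J)=2J+2J/(e^{2J}-1)\le2J+1$. This
gives every claim except the bound on the length. The length equals
$J\coth J-\log(2\cosh J)$. It starts from $1-\log2$ at $J=0$ and has derivative
$(\tanh J-J)/\sinh^2J<0$.
\end{proof}

\begin{remark}\label{rem:glauber}
The right-hand side of \eqref{eq:CG} is at least $(1+2J)^3N$, whereas our upper
bound is at most $N+2J(N+1)$. At $J=0$ both equal $N$, which is optimal because
$\CLS\ge2\CPI\ge N/\chi$. Large clusters are indispensable for the improvement.
Indeed, on a transitive graph the function $\sum_x\sigma_x$ has variance
$N\chi$, and its Dirichlet form is at most $2$ for any chain that flips one spin
at a time. Every such chain has log-Sobolev constant at least $N\chi$.
\end{remark}

\subsection{The Poincar\'e inequality in one dimension}
Linearizing Theorem~\ref{thm:main} gives a Poincar\'e constant that grows with
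$J$. The true constant is exponentially smaller, because a cluster is selected
with probability proportional to its size.

\begin{theorem}\label{thm:poincare}
There is a universal constant $K_0$ such that, for the 1D Ising model with
$N\ge3$ and $J\in[0,\infty)$,
\[
\frac N{2\chi}\le\CPI\le K_0\max\{1,Ne^{-2J}\}\le K_0\frac N\chi.
\]
\end{theorem}

\begin{proof}
The first and last inequalities follow from Lemma~\ref{lem:lower} and
\eqref{eq:chi}. For the middle one, set
\[
\delta=\frac1{24},\qquad m=\Big\lfloor\frac\delta{8r}\Big\rfloor,\qquad n=8m.
\]
If $m=0$, then $r>\delta/8$, and the claim follows from Theorem~\ref{thm:main}
and $2\CPI\le\CLS$. So assume $m\ge1$, in which case $\delta/2\le nr\le\delta$.

Call an edge a \emph{wall} if its endpoints disagree. Let $A$ be a proper arc of
at most $n$ sites on which $\sigma$ is constant, and suppose that exactly $j$ of
its two boundary edges are not walls. Then
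\begin{equation}\label{eq:rate}
N\PW(\sigma,\sigma^A)=|A|(1-r)^{|A|-1}r^j\ge\tfrac12|A|\,r^j.
\end{equation}

\textbf{Step 1: Removing two walls.}
If $N\le n$, let $I=E$ and $\rho=\mu$. If $N>n$, let $I$ be a \emph{window},
that is, an arc of $n$ consecutive edges. In that case let $\rho$ be $\mu$
conditioned on all spins except those at the $n-1$ interior sites of $I$. In
both cases $|I|r\le\delta$. Define
\[
\cQ_I(f)=\sum_{\{\sigma,\tau\}}\rho(\sigma)\,N\PW(\sigma,\tau)\,
(f(\sigma)-f(\tau))^2,
\]
where the sum is over unordered pairs in the support of $\rho$.

A \emph{domain} is the arc of sites between two consecutive walls in $I$. Let
$\ell(\sigma)$ be the total size of the domains of $\sigma$. Let $u$ be $f$
minus an arbitrary constant. For each domain $A$ of $\sigma$,
\[
u(\sigma)^2\le2(\nabla_Af)^2+2u(\sigma^A)^2,\qquad
\rho(\sigma)=r^2\rho(\sigma^A).
\]
Multiply the inequality by $|A|\rho(\sigma)$ and sum over $\sigma$ and $A$. For
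the first term, use \eqref{eq:rate} with $j=0$. For the second, note that there
are at most $|I|^2$ arcs, each of size at most $|I|$. We obtain
\begin{equation}\label{eq:remove}
\rho[\ell u^2]\le4\cQ_I(f)+2\delta^2|I|\,\rho[u^2].
\end{equation}

\textbf{Step 2: Short cycles.}
Suppose $N\le n$. Then $\cQ_I=N\EW$, and $\ell=N$ except at the two constant
configurations $\pm\mathbf1$. Take $u=f-\frac12(f(\mathbf1)+f(-\mathbf1))$.
Since $\PW(\mathbf1,-\mathbf1)\ge(1-r)^N\ge\frac12$,
\[
\mu[u^2;\sigma=\pm\mathbf1]
=\tfrac12\mu(\mathbf1)(f(\mathbf1)-f(-\mathbf1))^2\le\EW(f).
\]
Together with \eqref{eq:remove}, this gives
$\mu[u^2]\le5\EW(f)+2\delta^2\mu[u^2]$. Hence $\CPI\le6$. In the remaining steps
$N>n$.

\textbf{Step 3: The inequality inside a window.}
We claim that, for a universal $K_1$ and every choice of the conditioned spins,
\begin{equation}\label{eq:window}
\Var_\rho(f)\le\frac{K_1}n\,\cQ_I(f).
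\end{equation}
Number the edges of $I$ from $1$ to $n$. A configuration is determined by its
set $S$ of walls in $I$. The parity of $|S|$ is prescribed, and
$\rho(S)\propto r^{|S|}$. If $|S|\ge2$, then $\ell=\max S-\min S$. Split the
configurations into
\[
\Omega_0=\{|S|\le1\},\qquad\Omega_1=\{|S|\ge2,\ \ell<2m\},\qquad
\Omega_2=\{|S|\ge2,\ \ell\ge2m\}.
\]
Let $u$ be $f$ minus its $\rho$-average over $\Omega_0$. Since $2m=n/4$,
inequality \eqref{eq:remove} gives
\begin{equation}\label{eq:O2}
\rho[u^2;\Omega_2]\le\frac{16}n\cQ_I(f)+8\delta^2\rho[u^2].
\end{equation}

For $\sigma\in\Omega_1$ we have $(\min S-1)+(n-\max S)\ge6m$. If
$\min S-1\ge3m$, let $\sigma_{(1)},\dots,\sigma_{(m)}$ be obtained by moving the
first wall to each of the first $m$ edges. Otherwise, move the last wall to each
of the last $m$ edges. Each $\sigma_{(i)}$ lies in $\Omega_2$ and has the same
weight as $\sigma$. It is reached by flipping an arc of at least $2m$ equal
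spins, so \eqref{eq:rate} with $j=1$ gives
$N\PW(\sigma,\sigma_{(i)})\ge mr$. An element of $\Omega_2$ arises from at most
$2n$ pairs $(\sigma,i)$, because the side and the old position of the wall
determine the pair. Summing
\[
u(\sigma)^2\le\frac2m\sum_{i=1}^m
\Big((f(\sigma)-f(\sigma_{(i)}))^2+u(\sigma_{(i)})^2\Big)
\]
against $\rho$, and using $m^2r\ge\delta n/128$, we find
\begin{equation}\label{eq:O1}
\rho[u^2;\Omega_1]\le\frac{256}{\delta n}\cQ_I(f)+32\rho[u^2;\Omega_2].
\end{equation}

If the prescribed parity is even, $\Omega_0$ is a single point and $u$ vanishes
there. If it is odd, $\Omega_0$ consists of the $n$ configurations $S=\{i\}$.
They have a common weight $w$, and the corresponding values $u_i$ sum to zero.
The Laplacian of the complete bipartite graph with parts of sizes $k$ and $n-k$
has spectral gap at least $\min\{k,n-k\}$, and these minima sum to $n^2/4$.
Hence \eqref{eq:rate} gives
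\[
\cQ_I(f)\ge\frac{wr}2\sum_{i<j}(j-i)(u_i-u_j)^2
=\frac{wr}2\sum_{k=1}^{n-1}\sum_{i\le k<j}(u_i-u_j)^2
\ge\frac{wrn^2}8\sum_iu_i^2.
\]
For either parity, therefore,
\begin{equation}\label{eq:O0}
\rho[u^2;\Omega_0]\le\frac{16}{\delta n}\cQ_I(f).
\end{equation}
Combining \eqref{eq:O2}, \eqref{eq:O1} and \eqref{eq:O0} yields
\[
\rho[u^2]\le\frac{528+272/\delta}n\,\cQ_I(f)+264\,\delta^2\rho[u^2].
\]
Since $264\,\delta^2<\frac12$, this proves \eqref{eq:window}.

\textbf{Step 4: From windows to the cycle.}
Consider the chain that picks one of the $N$ windows uniformly and resamples its
interior from the conditional measure. Put $t=-\log\theta$, so that $t\ge2r$ and
$nt\ge\delta$. If the end sites of a window carry the spins $s$ and $s'$, the
spin at distance $j$ from the first end has conditional mean
\[
\frac{s\theta^j+s'\theta^{n-j}}{1+ss'\theta^n}.
\]
Under a monotone coupling, reversing $s$ therefore changes this spin with
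probability $\sinh((n-j)t)/\sinh(nt)$.

Take two configurations that differ at one site. This site is interior to $n-1$
windows, and updating any of them removes the disagreement. It is an end site of
two windows. Updates of the other windows create no disagreement. After one
coupled step, the expected Hamming distance is thus $1-\gamma/N$, where
\begin{align*}
\gamma&=n-1-2\sum_{j=1}^{n-1}\frac{\sinh(jt)}{\sinh(nt)}
=\sum_{j=1}^{n-1}\Big(1-\frac{\cosh((n/2-j)t)}{\cosh(nt/2)}\Big)\\
&\ge\frac n2\Big(1-\frac{\cosh(\delta/4)}{\cosh(\delta/2)}\Big)=:c_1n.
\end{align*}
Here we kept only the terms with $n/4\le j\le3n/4$ and used that
$\cosh x/\cosh2x$ decreases on $[0,\infty)$.

By path coupling, the same contraction holds for all pairs of configurations,
so this chain has spectral gap at least $\gamma/N$
\cite[Theorems 14.6 and 13.1]{LP}. A nonempty set of sites lies in the interior
of at most $n$ windows. Writing $\Var_I$ for the conditional variance in the
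window $I$ and using \eqref{eq:window}, we conclude that
\[
\Var_\mu(f)\le\frac1{c_1n}\sum_I\mu[\Var_I(f)]
\le\frac{K_1}{c_1n^2}\sum_I\mu[\cQ_I(f)]
\le\frac{K_1N}{c_1n}\,\EW(f)\le\frac{2K_1}{c_1\delta}\,Nr\,\EW(f).\qedhere
\]
\end{proof}

\subsection{The log-Sobolev inequality in higher dimensions}
In the ordered phase $\chi$ is unbounded, so by Remark~\ref{rem:glauber}
single-spin flips cannot give a constant of order $N$. We compare with
single-bond updates instead, as Ullrich \cite{Ullrich} did for the spectral gap
of the Swendsen--Wang dynamics.

\begin{proposition}\label{prop:compare}
Let $G$ have maximum degree $\Delta$, and let $J>0$. Suppose that
\begin{equation}\label{eq:FKLSI}
\Ent_\phi(F^2)\le\Gamma\sum_{e\in E}\phi\big[(F(\omega\cup e)-F(\omega))^2\big]
\qquad\text{for all }F.
\end{equation}
Then $\CLS\le(1+\Gamma\Delta)N$.
\end{proposition}

\begin{proof}
With $g=\bE[f^2\mid\omega]$, the chain rule gives
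$\Ent_\mu(f^2)=\bE[\Ent_{\bP}(f^2\mid\omega)]+\Ent_\phi(g)$. Given $\omega$, the
signs of the clusters are uniform on a hypercube. By tensorization and
\eqref{eq:two1}, the first term is at most
$\frac12\bE\sum_C(\nabla_Cf)^2\le N\EW(f)$. For the second term, apply
\eqref{eq:FKLSI} to $F=\sqrt g$, and average \eqref{eq:edge1} over the two
endpoints of each edge:
\[
\Ent_\phi(g)\le\Gamma\sum_{xy\in E}\big(\cD_x(f)+\cD_y(f)\big)
\le\Gamma\Delta N\EW(f).\qedhere
\]
\end{proof}

We need two known criteria for a positive measure $\pi$ on a finite product of
copies of $\{-1,+1\}$ to satisfy
\begin{equation}\label{eq:spinLSI}
\Ent_\pi(h^2)\le\Gamma_0\sum_i\pi\big[(\nabla_{\{i\}}h)^2\big]
\qquad\text{for all }h.
\end{equation}
\begin{enumerate}
\item[(a)] (Bauerschmidt and Dagallier \cite[Theorem 1.1]{BD}.) The Ising
measure on a graph of maximum degree $\Delta$ satisfies \eqref{eq:spinLSI}, with
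$\Gamma_0$ depending only on upper bounds for $\Delta$, $J$ and $\chi$.
\item[(b)] (Marton \cite[Theorem 2 and Corollary 2]{Marton}.) Let $a_{ki}$ be
the largest change, in total variation, of the law of coordinate $i$ given all
the others when coordinate $k$ is reversed, and let $a_{ii}=0$. Suppose that the
matrix $(a_{ki})$ has $\ell^2$ operator norm at most $a<1$, and that all
single-site conditional probabilities are at least $\alpha>0$. Then
\eqref{eq:spinLSI} holds with $\Gamma_0$ depending only on $a$ and $\alpha$.
\end{enumerate}

Let $J_c(d)$ be the critical coupling on $\mathbb Z^d$. Set $J_+(2)=J_c(2)$, and
for $d\ge3$ define $J_+(d)>0$ by $\cosh2J_+(d)=4d-6$.

\begin{theorem}\label{thm:torus}
Let $d\ge2$ and $\varepsilon>0$. There is $K=K(d,\varepsilon)$ such that, on the
torus $(\mathbb Z/L\mathbb Z)^d$ with $L\ge3$ and $N=L^d$,
\[
\max\{\log2,\ dJ\}\,N\le\CLS\le K(1+J)N
\]
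whenever $0\le J\le J_c(d)-\varepsilon$ or $J\ge J_+(d)+\varepsilon$.
\end{theorem}

\begin{proof}
The lower bound is Lemma~\ref{lem:lower}.

\textbf{Step 1: The disordered phase.}
Here the single-spin comparison of \cite{CG} suffices, once $\chi$ is known to
be bounded. At the coupling $J_c(d)-\varepsilon$, the susceptibility of
$\mathbb Z^d$ is finite \cite{ABF}. By Griffiths' inequalities, there is a box
$B=[-R,R]^d$ whose free-boundary measure $\mu_B$ satisfies
$\sum_{x\in\partial B}\mu_B[\sigma_0\sigma_x]\le\frac12$ for all
$J\le J_c(d)-\varepsilon$. Here $\partial B$ is the inner vertex boundary. If
$L>2R+1$, the Simon--Lieb inequality \cite{Lieb} gives
\[
\mu[\sigma_0\sigma_z]\le\sum_{x\in\partial B}
\mu_B[\sigma_0\sigma_x]\,\mu[\sigma_x\sigma_z],\qquad z\notin B.
\]
Summing over $z$ yields $\chi\le|B|+\chi/2$. Thus $\chi\le2|B|$, and this is
trivially true for smaller $L$ as well. By (a), $\mu$ satisfies
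\eqref{eq:spinLSI} with $\Gamma_0=\Gamma_0(d,\varepsilon)$. Since
$\bP(C_x=\{x\}\mid\sigma)\ge r^{2d}$, we get $\CLS\le2\Gamma_0r^{-2d}N$.

\textbf{Step 2: The dual model.}
Now let $J\ge J_+(d)+\varepsilon$. We use the Kramers--Wannier--Wegner dual
\cite{Wegner}. Identify each unit square $p$ of the torus with its four edges,
and give it a spin $s_p=\pm1$. Define $J^*$ by $e^{-2J^*}=\theta$, and put
\[
\eta(s)=\Big\{e\in E:\prod_{p\ni e}s_p=-1\Big\},\qquad
\pi(s)\propto\theta^{|\eta(s)|}\propto\exp\Big(J^*\sum_e\prod_{p\ni e}s_p\Big).
\]
We claim that $\pi$ satisfies \eqref{eq:spinLSI} with
$\Gamma_0=\Gamma_0(d,\varepsilon)$.

For $d=2$, $\pi$ is the Ising measure with coupling $J^*$ on the dual torus. The
map $J\mapsto J^*$ is strictly decreasing and fixes
$J_c(2)=\frac12\log(1+\sqrt2)$, so Step 1 applies.

For $d\ge3$, the conditional mean of $s_p$ is $\tanh(J^*k)$, where
$k\in\{0,\pm2,\pm4\}$ is a sum of one sign for each edge of $p$. Exactly
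$4(2d-3)$ other squares share an edge with $p$, and each shares only one.
Reversing the spin of one of them changes $k$ by $2$. It therefore changes the
conditional law by at most $\frac12\tanh2J^*=1/(2\cosh2J)$. All row and column
sums of the matrix in (b) are thus at most $(4d-6)/\cosh2J$, which is bounded
away from $1$. The conditional probabilities are at least $\theta^4/2$, so (b)
applies.

\textbf{Step 3: A local representation of $\phi$.}
We adapt the coupling of Grimmett and Janson \cite{GrJ}. Let $s\sim\pi$, and let
$\xi\subset E$ contain each edge with probability $\theta$, independently of
everything else. Let $\phi'$ be the law of $\omega=\eta(s)\cup\xi$.

Write $\mathcal Z(\omega)$ for the group of subsets of $\omega$ in which every
vertex has even degree. It has $2^{|\omega|-N+k(\omega)}$ elements. The map
$\eta$ is a homomorphism onto the subgroup $\mathcal B\subset\mathcal Z(E)$
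generated by the squares. This subgroup has index $2^d$, because the quotient is
the first homology group of the torus modulo $2$. Summing over $\eta$, and using
$2\theta/(1-\theta)=(1-r)/r$, we find
\[
\phi'(\omega)\propto\theta^{|\omega|}(1-\theta)^{|E\setminus\omega|}\,
|\mathcal Z(\omega)\cap\mathcal B|,\qquad
\phi(\omega)\propto\theta^{|\omega|}(1-\theta)^{|E\setminus\omega|}\,
|\mathcal Z(\omega)|.
\]
The index of $\mathcal Z(\omega)\cap\mathcal B$ in $\mathcal Z(\omega)$ is at
most $2^d$. Hence
\begin{equation}\label{eq:equiv}
2^{-d}\phi\le\phi'\le2^d\phi.
\end{equation}

\textbf{Step 4: Transferring the inequality.}
For $A\subset E$, write $D_AF(\omega)=F(\omega\cup A)-F(\omega)$. Let $\omega_p$
be the configuration produced from the same $\xi$ after reversing $s_p$.
Tensorize the entropy over $s$ and the coordinates of $\xi$. Use
\eqref{eq:spinLSI} for $s$, and \eqref{eq:two1} with
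$y=\theta/(1-\theta)\le e^{2J}$ for $\xi$. This gives
\[
\Ent_{\phi'}(F^2)\le c(J)\sum_e\phi'[(D_eF)^2]
+\Gamma_0\sum_p\mathbb E\big[(F(\omega_p)-F(\omega))^2\big].
\]
We have $\omega_p\cup p=\omega\cup p$, and the law of $\omega_p$ is at most
$\theta^{-4}\phi'$. Therefore
\[
\mathbb E\big[(F(\omega_p)-F(\omega))^2\big]\le4\theta^{-4}\phi'[(D_pF)^2].
\]
Under $\phi$, an edge is open with probability at least $\theta$ given all the
others. Forcing $j$ given edges to be open thus produces a law that is at most
$\theta^{-j}\phi$. Opening the edges of $p$ one at a time, we obtain
\[
\phi[(D_pF)^2]\le4\theta^{-3}\sum_{e\in p}\phi[(D_eF)^2].
\]
Each edge lies in fewer than $2d$ squares. By \eqref{eq:equiv} and the
Holley--Stroock principle, \eqref{eq:FKLSI} holds with
$\Gamma=4^d\big(c(J)+32d\,\Gamma_0\theta^{-7}\big)$. Since $c(J)\le1+2J$ and
$\theta\ge\tanh J_+(d)$, Proposition~\ref{prop:compare} completes the proof.
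\end{proof}

\begin{remark}
For square boxes of $\mathbb Z^2$ with free boundary conditions and fixed
$0<J\ne J_c(2)$, inequality \eqref{eq:FKLSI} holds uniformly in the box by
\cite[Remark 8.6]{BCPSV}, where planar duality is also used.
Proposition~\ref{prop:compare} then shows that $\CLS$ has order $N$ on these
boxes too.
\end{remark}

\section{Application to eigen microstates of the 1D Ising model}\label{sec:app}
\subsection{Background and motivation}
Hu et al.\ \cite{Hu} proposed to detect a phase transition by asking whether
$\lambda_1(\KK)$ stays away from zero as $N,M\to\infty$. They call this a
condensation of eigen microstate. However, a short run also produces a large
eigenvalue, simply because successive samples resemble one another. To use the
criterion, one must know how many samples rule this out. For fixed $J$, the
condition $N=o(\sqrt M)$ was shown to be sufficient in \cite{CG}.
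Theorem~\ref{thm:poincare} leads to a condition that is both necessary and
sufficient.

\subsection{Spectral estimation of the sample covariance matrix under the
double limit}
\begin{theorem}\label{thm:cov}
For the 1D Ising model with $N\ge3$, $M\ge1$ and $J\in[0,\infty)$,
\begin{equation}\label{eq:cov}
\mathbb E\Big[\Big(\lambda_1(\KK)-\frac\chi N\Big)^2\Big]
\le\frac{2K_0N}{\chi M},\qquad
\mathbb E[\lambda_1(\KK)]\ge
\max\Big\{\frac\chi N,\ \min\Big\{\frac12,\frac N{8\chi M}\Big\}\Big\}.
\end{equation}
Consequently, the following hold along any sequence of parameters $(N,M,J)$.
\begin{enumerate}
\item $\lambda_1(\KK)\to0$ in $L^2$ if and only if $\chi/N\to0$ and
$M\chi/N\to\infty$. For fixed $J$, this means that $N\to\infty$ and $N=o(M)$.
\item If $N,M\to\infty$ and $Ne^{-2J}\to t\in[0,\infty)$, then
$\lambda_1(\KK)\to\tanh(t)/t$ in $L^2$. At $t=0$ the limit is $1$.
\end{enumerate}
\end{theorem}

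\begin{proof}
We use the standard spectral bound on ergodic averages, as in \cite{CG}. Let
$\lambda<1$ be an eigenvalue of $\PW$. The quantity
$M^{-1}\sum_{k,l\le M}\lambda^{|k-l|}$ is at most $2/(1-\lambda)$ if
$\lambda\ge0$, and at most $1$ if $\lambda<0$. In both cases it is at most
$2\CPI$. Expanding $f$ in eigenfunctions therefore gives
\[
\Var\Big(\frac1M\sum_{k=1}^Mf(Y_k)\Big)\le\frac{2\CPI}M\Var_\mu(f).
\]
Apply this to the $N^2$ functions $\sigma_i\sigma_j/N$ and sum. With
$\hat\KK=\mathbb E[\KK]$, the expected squared Hilbert--Schmidt norm of
$\KK-\hat\KK$ is at most $2\CPI/M$. The matrix $\hat\KK$ has nonnegative
entries and all its row sums equal $\chi/N$, so $\lambda_1(\hat\KK)=\chi/N$.
Weyl's inequality and Theorem~\ref{thm:poincare} give the first estimate in
\eqref{eq:cov}. The convexity of $\lambda_1$ gives
$\mathbb E[\lambda_1(\KK)]\ge\chi/N$.

Let $d_k$ be the Hamming distance between $Y_1$ and $Y_k$. Each step flips
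$\chi$ spins on average, so $\mathbb E[d_k]\le(k-1)\chi$. Moreover,
$\langle X_1,X_k\rangle^2=(1-2d_k/N)^2\ge1-4d_k/N$. With
$M'=\min\{M,\lceil N/(4\chi)\rceil\}$, we obtain
\[
\mathbb E[\lambda_1(\KK)]\ge\mathbb E[X_1^T\KK X_1]
\ge\frac1M\sum_{k=1}^{M'}\Big(1-\frac{4(k-1)\chi}N\Big)\ge\frac{M'}{2M}.
\]
This completes the proof of \eqref{eq:cov}. The first consequence is immediate.
For the second, \eqref{eq:chi} gives $\chi/N\to\tanh(t)/t>0$, so
$N/(\chi M)\to0$.
\end{proof}

\subsection{Theoretical results and their meaning for simulations}
The results of \cite{CG} describe two extreme regimes: $\lambda_1(\KK)$ tends to
$0$ at fixed finite $J$, and to $1$ at zero temperature. The function
$\tanh(t)/t$ in Theorem~\ref{thm:cov} connects them. It shows that a ring of $N$
spins condenses when $J=\frac12\log N+O(1)$. In this window, the number of
stationary samples needed for a given accuracy does not grow with $N$. At fixed
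temperature, by contrast, a run of $O(N)$ steps leaves $\lambda_1(\KK)$ bounded
away from zero in mean, although the model has no long-range order.

\end{document}
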